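# Exact minimax risk of combined density estimation under the density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed number of multivariate samples of comparable sizes follow a density ratio model, a kernel estimator based on the combined data is known to be more efficient than the single-sample kernel estimator. We determine the smallest mean integrated squared error that any estimator can have. Over Sobolev neighborhoods it is Pinsker's risk at an explicit effective sample size, and it is attained without knowledge of the smoothness. For exponential tilts the number of samples is unrestricted. For polynomial tilts on a bounded domain, the target sample may also grow arbitrarily slowly. The minimax risk is then the sum, with exact constants, of Pinsker's risk and a parametric risk, provided each auxiliary sample has a fixed minimal size. For linear tilts this size is two. With samples of size one the formula fails, and the correct order of the risk is found.

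## 1. Introduction

This paper concerns the estimation of one multivariate density from several samples linked by a density ratio model. Voulgaraki, Kedem and Graubard (2012), hereafter VKG, showed that smoothing the combined data gives a smaller mean integrated squared error (MISE) than smoothing one sample. We strengthen this comparison of two estimators to an optimality theorem over all estimators. We also remove the requirement that the number of samples and their proportions be fixed.

Section 2 gives the model and the minimax problem. In Section 3 we construct a combined estimator with a data-driven kernel and bandwidth, and show that it attains the exact minimax risk unless the target sample is small. Section 4 treats small target samples, for which a second term enters the risk. Proofs are in the Appendix.

### 1.1. Motivation

Let $g$ be the density of interest and $n$ the total sample size. Let $\zeta_i$ be the share of the $i$th sample and $w_ig$ its density. For a nonnegative kernel $K$ on $\mathbb R^p$ and a bandwidth $b$, Theorem 3 of VKG gives the leading terms of the MISE of their estimator as

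$$
\frac{b^4}{4}\int\Big(\int u'\nabla^2g(x)u\,K(u)\,du\Big)^2dx+\frac{V}{nb^p}\int K^2,\qquad V=\int\frac{g}{\sum_i\zeta_iw_i}. \tag{1}
$$

Their Theorem 4 deduces the gain over the single-sample kernel estimator.

Three questions remain. Can another estimator extract more from the combined data? Does the gain survive when the data come from many small sources, whose tilts cannot be estimated consistently? And how large must the sample from $g$ itself be? We take these up in Theorems 1–4.

### 1.2. Background and preliminaries

Combined kernel estimators for this model were introduced by Fokianos (2004), Cheng and Chu (2004) and Qin and Zhang (2005). Cheng and Chu also proved a minimum asymptotic variance property, and Aubin and Leoni-Aubin (2007) gave a projection version. All of these concern a fixed number of samples.

Exact minimax constants go back to Pinsker (1980), and their local form to Golubev (1991). The closest result to ours is that of Efromovich (2004), for one univariate sample with a *known* biasing function bounded above and below. His coefficient of difficulty is the quantity $V$ in (1), so the form of our nonparametric term is his. Here the biasing function is unknown, and it may contain nearly as many unknown tilts as there are observations.

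For two samples of very unequal sizes, Zhang and Chen (2023) proved parametric efficiency for distribution functions and quantiles, and asked about a growing number of samples. Chen (2026) showed that nonparametric reweighting of a massive auxiliary sample can reach the parametric rate of the target sample. Qiu, Dai and Zhu (2020) obtained rates for many populations whose sample sizes all diverge. We know of no earlier exact minimax MISE under a density ratio model with unknown tilts.

## 2. Statistical formulation

We observe $m=q+1$ independent random samples in $\mathbb R^p$, of sizes $n_1,\dots,n_m\ge1$ and with densities $g_1,\dots,g_m$. The combined data are $t_1,\dots,t_n$. We label the samples so that the target is the reference density $g=g_m$, and assume

$$
g_i=w_ig,\qquad w_i(x)=\exp\{\alpha_i+\psi_i(x,\beta_i)\},\qquad i=1,\dots,q. \tag{2}
$$

The functions $\psi_i$ are known, the $\beta_i\in\mathbb R^d$ are unknown, and the $\alpha_i$ are normalizing constants. The general tilt of VKG is obtained with $\psi_i=\log w$. Put $w_m=1$, $\zeta_i=n_i/n$ and

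$$
W=\sum_{i=1}^m\zeta_iw_i,\qquad \bar g=Wg,\qquad r=1/W,\qquad V=\int g/W=\int r^2\bar g .
$$

The number of samples, their sizes and their tilts may all vary with $n$. We use the following conditions, in which $A\ge2$ is a fixed known constant.

**(C1)** For all $i$, $g_i\le A$, $|\alpha_i|\le A$ and $|\beta_i|\le A$. Also $W\ge1/A$ on $\{g>0\}$.

**(C2)** One of the following holds.

- (a) *General tilts.* We have $m\le A$, the $\psi_i$ are continuous, and $|\psi_i(x,\beta)-\psi_i(x,\tilde\beta)|\le H(x)|\beta-\tilde\beta|$ for $|\beta|,|\tilde\beta|\le A$, where $\int Hg_i\le A$ for all $i\le m$.
- (b) *Exponential tilts, with $m$ arbitrary.* We have $\psi_i(x,\beta)=\beta'h(x)$ with $h$ continuous, and $\int e^{|h|/A}g_i\le A$ for all $i\le m$.

The bound on $W$ is automatic if $\zeta_m\ge1/A$, as in VKG. By (C1) and the Cauchy–Schwarz inequality, $1\le V\le A$.

Let $\|\cdot\|$ be the $L^2(\mathbb R^p)$ norm, $\mathcal F$ the Fourier transform, and

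$$
\|f\|_s^2=(2\pi)^{-p}\int(1+|\omega|^2)^s|\mathcal Ff(\omega)|^2d\omega .
$$

Fix $s>0$, $Q>0$ and a continuous density $g_0$ with $\|g_0\|_s<\infty$. For each $n$ fix a *center* $(g_1^0,\dots,g_m^0)$ in model (2), with $g_m^0=g_0$, that satisfies the conditions in force with $A/2$ in place of $A$. Write $\beta_i^0$, $W_n$ and $V_n$ for its values of $\beta_i$, $W$ and $V$.

Throughout, $n_m\to\infty$ and $1/\log n_m\le\eta_n\to0$. Let $\mathcal N_n$ consist of all $(g_1,\dots,g_m)$ in model (2) that satisfy the conditions in force and

$$
\|g-g_0\|_s^2\le Q,\qquad \max_{i\le m}\int|g_i-g_i^0|\le\eta_n .
$$

The minimax risk is
$$R_n=\inf_{\tilde g}\sup_{\mathcal N_n}E\|\tilde g-g\|^2,$$
where the infimum is over all estimators. We compare it with Pinsker's risk at the sample size $n/V_n$,

$$
\Pi_n=\frac{2s+p}{p}\,Q^{p/(2s+p)}\Big(\frac{c_{s,p}V_n}{n}\Big)^{2s/(2s+p)},\qquad c_{s,p}=\frac{s\,S_p}{(2\pi)^p(s+p)(2s+p)}. \tag{3}
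$$

Here $S_p=2\pi^{p/2}/\Gamma(p/2)$ is the area of the unit sphere.

## 3. An efficient combined density estimator

The estimator of VKG weights each observation by an estimate of $r=1/W$, obtained by estimating every $\beta_i$. We estimate $r$ directly, by the least squares criterion of Kanamori, Hido and Sugiyama (2009). This works for any $m$ because a mixture of exponentials is close to a polynomial of logarithmic degree, an idea familiar from Ghosal and van der Vaart (2001). The use of held-out data to adapt among Pinsker-type kernels follows Rigollet and Tsybakov (2007).

### 3.1. Weights and bandwidth selection for $\hat g$

Let $\epsilon=1/\log n$. Assign the observations independently to sets $I_0,I_1,I_2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. Let $\hat r$ minimize

$$
\frac1{\epsilon n}\sum_{j\in I_0}\rho(t_j)^2-\frac2{\epsilon n_m}\sum_{j\in I_0,\ t_j\text{ in sample }m}\rho(t_j) \tag{4}
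$$

over a finite set $\mathcal R$ of functions with values in $[0,A]$, given explicitly in Section A.2.

Let $\mathcal K$ be any set of at most $n^4$ real kernels $K\in L^2$ with $|\mathcal FK|\le1$ that contains the kernels defined by

$$
\mathcal FK_{s,b}(\omega)=\min\{1,(1+\epsilon-|b\omega|^s)_+\},\qquad ns\in\{1,\dots,n^2\},\quad nb\in\{1,\dots,n\}.
$$

Thus the bandwidth is part of the kernel. Put

$$
\hat g_K(x)=\frac1{(1-2\epsilon)n}\sum_{j\in I_1}\hat r(t_j)K(x-t_j),\quad\text{truncated to }[0,\log n]. \tag{5}
$$

The estimator $\hat g$ is the $\hat g_K$, $K\in\mathcal K$, that minimizes

$$
\|\hat g_K\|^2-\frac2{\epsilon n}\sum_{j\in I_2}\hat r(t_j)\hat g_K(t_j). \tag{6}
$$

It does not depend on $s$, $Q$ or the center.

### 3.2. Asymptotic results for $\hat g$

**Theorem 1.** *Assume (C1), (C2) and $n_m\ge(\log n)^{d+4}$. There is $C=C(A,p,d)$ such that, for $n\ge C$,*

$$
E\|\hat g-g\|^2\le\Big(1+\frac C{\log n}\Big)\min_{K\in\mathcal K}\Big\{\|K*g-g\|^2+\frac{V\|K\|^2}{n}\Big\}+\frac{C(\log n)^{d+3}}{n_m}.
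$$

For a rescaled nonnegative kernel, the leading terms of the expression in braces are (1). If such kernels are included in $\mathcal K$, then in the setting of VKG $\hat g$ does at least as well, to first order, as their estimator with its ideal bandwidth. Under (C2)(b) the bound holds even if every auxiliary observation has its own unknown tilt.

### 3.3. Comparison of $\hat g$ with all other estimators

**Theorem 2.** *Assume (C1) and (C2).*

*(i) $R_n\ge(1-o(1))\Pi_n$. This remains true if the $\beta_i$ are known.*

*(ii) If $n_m/\{n^{2s/(2s+p)}(\log n)^{d+3}\}\to\infty$, then*

$$
\sup_{\mathcal N_n}E\|\hat g-g\|^2=(1+o(1))R_n=(1+o(1))\Pi_n .
$$

*(iii) Every estimator that uses only the $m$th sample has maximal risk over $\mathcal N_n$ at least $(1-o(1))(\zeta_mV_n)^{-2s/(2s+p)}\Pi_n$.*

When $m\ge2$ we have $W_n>\zeta_m$, so $\zeta_mV_n<1$. Part (iii) therefore extends the comparison of VKG from the single-sample kernel estimator to every single-sample estimator. Part (i) shows that no further gain is possible.

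The estimator of VKG does not reach this bound in general. Expression (1) is at least of order $n^{-4/(4+p)}$, which is of larger order than $\Pi_n$ for every $s>2$.

## 4. Small target samples

Tilting $g$ by $e^{u'h}$ and subtracting $u$ from every $\beta_i$ leaves the auxiliary distributions unchanged. Only the target sample carries information on $u$, and this matters when $n_m$ is small. We now add a condition that covers the linear tilts used by VKG for regression, on a bounded domain.

**(C3)** Condition (C2)(b) holds, the components of $h$ are polynomials, and $1,h_1,\dots,h_d$ are linearly independent. The density $g$ vanishes outside $\mathcal X=[-1,1]^p$, and $g\ge1/A$ on some cube of side $1/A$.

Let $k=k(h)$ be the least integer for which there are points $y_1,\dots,y_{k-1}\in\mathcal X$ such that

$$
\nabla(\beta'h)(y_j)=0\ \text{ for all }j<k\quad\Longrightarrow\quad\beta=0. \tag{7}
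$$

For $h(x)=x$ we have $k=2$. In general $k\le d+1$, since each new point can be chosen to reduce the dimension of the space of such $\beta$.

Let $\mu_0$ and $\Sigma_0$ be the mean and covariance of $h$ under $g_0$, and put

$$
\tau=\int g_0^2\,(h-\mu_0)'\Sigma_0^{-1}(h-\mu_0).
$$

Then $\tau/n_m$ is the efficient MISE at $g_0$ in the exponential family with *known* carrier $g_0$.

### 4.1. The minimax risk

**Theorem 3.** *Assume (C1)–(C3) and $n_i\ge k(h)$ for $i\le q$. Then, for any number of samples and however slowly $n_m\to\infty$,*

$$
R_n=(1+o(1))\Big(\Pi_n+\frac{\tau}{n_m}\Big).
$$

*This risk is attained by the estimator $\check g$ of Section 4.2, which does not depend on $s$, $Q$ or the center.*

Hence $R_n\sim\Pi_n$ if and only if $n_m/n^{2s/(2s+p)}\to\infty$. If this ratio tends to zero, $g$ is estimated as accurately as in the parametric model. The auxiliary design enters only through $n/V_n$. Under linear tilts, splitting each auxiliary sample into pairs, and giving every pair its own unknown parameter, costs nothing to first order.

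The next result shows that pairs cannot be replaced by single observations.

**Theorem 4.** *Assume (C1)–(C3) with $h(x)=x$. If $n_1=\dots=n_q=1$, then*

$$
R_n\asymp\Pi_n+\frac1{n_m}\Big(\frac{\log n_m}{\log\log n_m}\Big)^p .
$$

*The upper bound holds for arbitrary auxiliary sample sizes.*

### 4.2. Construction of $\check g$

If $n_m>n/\log n$, take $\check g=\hat g$. Otherwise set aside the target sample and $\lceil n/\log n\rceil$ disjoint $k$-tuples, each from a single auxiliary sample. This is possible for large $n$, since at least $(n-n_m)/(2k)$ such tuples exist.

From now on let $n$, $W$ and $\bar g$ refer to the remaining data. The tilts are bounded above and below on $\mathcal X$, so this changes $n$, $W$ and $V$ only by factors $1+o(1)$. Split the remaining data into $I_0,I_1,I_2$ as before.

Let $\mathcal L$ be the set of functions $F(y)=\int e^{\beta'y}\nu(d\beta)$ on $\mathbb R^d$, where $\nu$ is a positive measure on $\{|\beta|\le A\}$ with mass in $[e^{-kA},e^{kA}]$. For $z=(x_1,\dots,x_k)$ write

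$$
F^\times(z)=\prod_jF(h(x_j)),\qquad F^+(z)=F\Big(\sum_jh(x_j)\Big).
$$

We have $W=F\circ h$ for some $F\in\mathcal L$. The average law $\mathbb Q$ of the tuples has density $M^+g^{\otimes k}$ for some $M\in\mathcal L$. If $\mathbb P$ has density $\bar g$, it follows that

$$
F^\times\,d\mathbb Q=M^+\,d\mathbb P^k. \tag{8}
$$

The reference density has cancelled, as it does in the pairwise likelihood of Liang and Qin (2000).

Let $\hat{\mathbb Q}$ be the empirical law of the tuples, and $\hat{\mathbb P}$ that of $I_0$ (a point mass at $0$ if $I_0$ is empty). Let $\bar h_1$ be the average of $h$ over the first $\lceil n_m^{3/4}\rceil$ target observations, and $\bar h_2$ its average over the other target observations.

1. With $J=\lceil\log n/\log\log n\rceil$, let $(\hat F,\hat M)$ minimize
$$
\max_{|\gamma|\le J\deg h}\Big|\int z^\gamma F_1^\times\,d\hat{\mathbb Q}-\int z^\gamma M_1^+\,d\hat{\mathbb P}^k\Big|
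$$
over $(F_1,M_1)$ in the compact set $\mathcal L^2$. Here $\gamma$ is a multi-index.

2. For $|a|\le2A$ let $\rho_a\propto1_{\mathcal X}e^{a'h}/\hat F(h)$, normalized by $\int\rho_a\,d\hat{\mathbb P}=1$. Let $\hat a$ minimize $|\int h\rho_a\,d\hat{\mathbb P}-\bar h_1|$, and put $\hat r=\rho_{\hat a}$.

3. Obtain $\hat f$ from (5) and (6) with this $\hat r$.

4. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $h$ under $\hat r\,d\hat{\mathbb P}$. Raise the eigenvalues of $\hat\Sigma$ to at least the constant $c_0$ of Section A.4. Put
$$
\check g=1_{\mathcal X}\,\hat f\,\{1+(h-\hat\mu)'\hat\Sigma^{-1}(\bar h_2-\hat\mu)\}.
$$

The last step is a linearized form of the correction of Efron and Tibshirani (1996).

## 5. Summary

The constant $V$ in the variance of the combined kernel estimator governs the best performance of all estimators: the combined data are worth $n/V$ direct observations. Under exponential tilts this does not require consistent estimation of the individual tilts. Under the conditions of Theorem 3, the unknown tilts add exactly $\tau/n_m$ to the risk, whatever their number.

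Theorem 3 requires bounded support and polynomial $h$, and we have shown that $k(h)$ is minimal only for linear tilts. The estimators were designed for the risk bounds. They need not be proper densities, and we have not studied their computation.

## Appendix

Throughout, $n$ is large, $C$ and $c$ denote positive constants, and upper bounds are uniform over the configurations considered. Minimizers are chosen measurably. We use the standard multiplier bound: if $f$ vanishes outside $\mathcal X$, then

$$
\|\varphi f\|_s\le C\|\varphi\|_{C^{\lceil s\rceil}([-2,2]^p)}\|f\|_s. \tag{9}
$$

### A.1. Selection and smoothing

**Lemma 1.** *Let $\hat\jmath$ minimize $\ell_j+\xi_j+z_j$ over $1\le j\le N$. Suppose $\ell_j\ge0$ and $z_j$ are nonrandom, with $|z_j|\le2z\sqrt{\ell_j}$. Suppose each $\xi_j$ is a sum of independent centered variables bounded by $B$, with $\operatorname{Var}\xi_j\le B\ell_j$. Then for $0<\delta\le1$,*

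$$
E\ell_{\hat\jmath}\le(1+\delta)\min_j\ell_j+C\delta^{-1}\{z^2+B\log(2N)\}.
$$

*Proof.* By Bernstein's inequality, with probability at least $1-2Ne^{-y}$, all $j$ satisfy

$$
|\xi_j|+|z_j|\le\sqrt{2B\ell_jy}+By+2z\sqrt{\ell_j}\le\tfrac\delta3\ell_j+C\delta^{-1}(By+z^2).
$$

Use $(1+\delta/3)/(1-\delta/3)\le1+\delta$ and integrate the tail in $y$. ∎

**Lemma 2.** *Let $t_1,\dots,t_n$ be independent, with densities $f_j\le A$ whose average is $\bar g$. Let $\mathcal A$ be generated by the split, the observations in $I_0$, and any further independent data. Let a weight $0\le\hat r\le C$ and a density $f\le C$ be $\mathcal A$-measurable. Then the output $\hat f$ of (5) and (6) satisfies*

$$
E[\|\hat f-f\|^2\mid\mathcal A]\le(1+\delta)\min_{K\in\mathcal K}\Big\{\|K*f-f\|^2+\frac{\|K\|^2\int\hat r^2\bar g}{(1-2\epsilon)^2n}\Big\}+\frac C\delta\{\|\hat r\bar g-f\|^2+\Xi\}
$$

*for $0<\delta\le1$, where $\Xi\ge0$ and $E\Xi\le C(\log n)^3/n$.*

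*Proof.* Put $\bar g_1=\sum_{I_1}f_j/((1-2\epsilon)n)$ and $\bar g_2=\sum_{I_2}f_j/(\epsilon n)$. Since $\|f_j\|^2\le A$, we have $E\|\bar g_l-\bar g\|^2\le A/(\epsilon n)$ for $l=1,2$. Set

$$
\Xi=\|\bar g_1-\bar g\|^2+\|\bar g_2-\bar g\|^2+(\log n)^3/n .
$$

Condition on $\mathcal A$ and on the observations in $I_1$, and let $e_K=\hat g_K-f$. Up to a term free of $K$, criterion (6) equals

$$
\|e_K\|^2+2\langle e_K,f-\hat r\bar g_2\rangle+\xi_K,
$$

where $\xi_K$ is the centered version of $-2(\epsilon n)^{-1}\sum_{I_2}(\hat re_K)(t_j)$. Since $|e_K|\le\log n$, Lemma 1 applies with $B=C(\log n)^2/n$ and $z=\|\hat r\bar g_2-f\|$.

It remains to bound $E[\|e_K\|^2\mid\mathcal A]$. Truncation can only reduce $\|e_K\|$. Given $\mathcal A$, the untruncated estimator has mean $K*(\hat r\bar g_1)$ and integrated variance at most $\|K\|^2\int\hat r^2\bar g/((1-2\epsilon)^2n)$. Because $|\mathcal FK|\le1$, its bias has norm at most $\|K*f-f\|+\|\hat r\bar g_1-f\|$. Square this bound and rescale $\delta$. ∎

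**Lemma 3.** *Let $b_n=\{c_{s,p}V_n/(nQ)\}^{1/(2s+p)}$, so that $\Pi_n=(1+2s/p)Qb_n^{2s}$. There is $K\in\mathcal K$ such that, uniformly over densities $f$,*

$$
\|K*f-f\|\le b_n^s\{\|f-g_0\|_s+o(1)\},\qquad V_n\|K\|^2/n=(1+o(1))(2s/p)Qb_n^{2s}.
$$

*Proof.* Take $K=K_{s',b}$, rounding $s$ up and $b_n$ down to the grid. Then

$$
|1-\mathcal FK(\omega)|\le|b_n\omega|^s\,1\{|\omega|>\epsilon^{1/s'}/b\}.
$$

Apply this to $f-g_0$ and to $g_0$, noting that $\epsilon^{1/s'}/b\to\infty$. This gives the first claim. Polar coordinates give

$$
\int\frac{|z|^s(1-|z|^s)_+}{(2\pi)^p}\,dz=c_{s,p},\qquad\int\frac{(1-|z|^s)_+^2}{(2\pi)^p}\,dz=\frac{2s}pc_{s,p}. \tag{10}
$$

The second claim follows by dominated convergence. ∎

### A.2. Proof of Theorem 1 and Theorem 2(ii)

Put $\ell(\rho)=\int(\rho-r)^2\bar g$. We first define $\mathcal R$ so that

$$
\log|\mathcal R|\le C(\log n)^{d+1},\qquad\min_{\mathcal R}\ell\le C/n. \tag{11}
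$$

Under (C2)(a), take the functions $\min\{A,1/\tilde W\}$, where $\tilde W$ is formed from parameters $\alpha_i,\beta_i$ in $n^{-1}$-nets of their ranges. For one of them, $|\log\tilde W-\log W|\le(1+H)/n$. Hence $|\rho-r|\le A\min\{1,(1+H)/n\}$ on $\{g>0\}$, which gives (11).

Under (C2)(b), the set $\{|h|>A\log n\}$ has $\bar g$-probability at most $A/n$. On its complement, truncate the exponential series of each tilt at degree $C\log n$. This approximates $W$ within $1/n$ by a polynomial in $h/(A\log n)$ with coefficients bounded by $n^C$. Take for $\mathcal R$ the functions

$$
1/\max\{P(h/(A\log n)),\,1/A\},
$$

where $P$ has degree at most $C\log n$ and coefficients in $n^{-2}\mathbb Z\cap[-n^C,n^C]$. There are $O((\log n)^d)$ coefficients, and (11) follows.

Criterion (4) at $\rho$, minus its value at $r$, is a sum of independent terms with total mean $\ell(\rho)$. The terms are bounded by $C/(\epsilon n_m)$. Since $g\le A\bar g$, the variance of the sum is at most $C\ell(\rho)/(\epsilon n_m)$. Lemma 1 with $\delta=1$ gives

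$$
E\ell(\hat r)\le C(\log n)^{d+2}/n_m .
$$

Now $\|\hat r\bar g-g\|^2\le A\ell(\hat r)$, and

$$
E\int\hat r^2\bar g\le V+2A\{E\ell(\hat r)\}^{1/2}\le V(1+C/\log n).
$$

Lemma 2 with $f=g$ and $\delta=1/\log n$ proves Theorem 1.

The function $(x,y)\mapsto x^2/y$ is Lipschitz on the cone $0\le x\le Ay$. Hence $V=\int g^2/\bar g=V_n+O(\eta_n)$ on $\mathcal N_n$. Theorem 1 and Lemma 3 now give the upper bound in Theorem 2(ii). The matching lower bound is part (i), proved next. ∎

### A.3. The lower bounds in Theorems 2 and 3

We use the van Trees inequality [Gill and Levit (1995)]. Let the parameter have a compactly supported $C^1$ prior density $\pi$ with finite information. Let the likelihood $L$ have fixed support and be $C^1$ in the parameter, with bounded score. Then for a $C^1$ functional $\Psi$, any estimator $\tilde\Psi$ and any direction $a$,

$$
E(\tilde\Psi-\Psi)^2\ge2E\,\partial_a\Psi-I(a),\qquad I(a)=E(\partial_a\log L)^2+E(\partial_a\log\pi)^2. \tag{12}
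$$

It suffices to argue along subsequences. If $n_m/n$ stays away from zero, then $\tau/n_m=o(\Pi_n)$, and Theorem 2(i) gives the lower bound in Theorem 3. So there are two cases.

- *Case I* is Theorem 2(i). Here set $u=0$ below, and delete all terms containing $a_0$ or $\tau$.
- *Case II* is (C3) with $n_m/n\to0$.

**The prior.** On compact sets the $W_n$ are equicontinuous and bounded above and away from zero. So we may assume $W_n\to W_\infty$ locally uniformly. By dominated convergence, $V_n\to V_\infty=\int g_0/W_\infty$.

Fix $\delta\in(0,1/2)$. Choose a smooth $\chi$, compactly supported in $\{g_0>0\}$, with

$$
\chi^2\le(1-\delta)g_0/W_\infty,\qquad U:=\|\chi\|^2\ge(1-2\delta)V_\infty .
$$

Enclose its support in a cube of side $l$. The functions $\phi_\omega(x)=l^{-p/2}(\cos\omega'x+\sin\omega'x)$, $\omega\in(2\pi/l)\mathbb Z^p$, are orthonormal on this cube, and $\phi_\omega^2+\phi_{-\omega}^2=2l^{-p}$.

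Write $b=b_n$. All sums over $\omega$ run over the $O(b^{-p})$ frequencies with $\delta\le|b\omega|<1$. Put

$$
\kappa_\omega=1-|b\omega|^s,\qquad\sigma_\omega^2=(|b\omega|^{-s}-1)/n,\qquad\text{so that}\quad n+\sigma_\omega^{-2}=n/\kappa_\omega .
$$

Let $Y$ have a smooth, symmetric, compactly supported density with variance one and information at most $1+\delta$. Such a density is obtained by smoothly truncating the square root of the normal density and rescaling. Let the variables $\theta_\omega/\sigma_\omega$ and the $d$ coordinates of $n_m^{1/3}u$ be independent copies of $Y$, and put $\xi=\sum\theta_\omega\phi_\omega$.

Take a smooth $T$ with $T(y)=y$ for $|y|\le b^{s/2}$, $|T|\le2b^{s/2}$ and $0\le T'\le1$. With $Z$ the normalizing constant, define

$$
g=Z^{-1}e^{u'h}\{g_0+\chi T(\xi)\},\qquad\beta_i=\beta_i^0-u .
$$

Uniformly in $i$ and on $\{g_0>0\}$,

$$
g_i/g_i^0=1+O(b^{s/2}+n_m^{-1/3})=1+o(\eta_n).
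$$

Thus every requirement of $\mathcal N_n$ holds, except possibly the Sobolev bound.

**The Sobolev bound.** We have $\sum\sigma_\omega^2=O(b^{2s})$, and $\xi$ has Lipschitz constant at most $n^C$. Hoeffding's inequality on a grid gives

$$
P(\sup|\xi|>b^{s/2})\le n^Ce^{-cb^{-s}}.
$$

Next, $\|\chi e^{i\omega'x}\|_s^2\sim U|\omega|^{2s}$ as $|\omega|\to\infty$. Pairing $\omega$ with $-\omega$ and using (10),

$$
E\|\chi\xi\|_s^2=(1+o(1))\,Ul^{-p}\sum\sigma_\omega^2|\omega|^{2s}\le(1+o(1))\frac{Uc_{s,p}}{nb^{2s+p}}\le(1-\delta+o(1))Q .
$$

Leibniz's rule and interpolation give $\|\chi\sum a_\omega\phi_\omega\|_s\le Cb^{-s}|a|$. So $\|\chi\xi\|_s^2$ is a quadratic form in the $\theta_\omega/\sigma_\omega$ whose matrix $B$ has $\|B\|_{\rm op}=O(b^p)$ and $\|B\|_F^2=O(b^p)$.

By the Hanson–Wright inequality [Rudelson and Vershynin (2013)], such a form exceeds its mean by $y$ with probability at most $2\exp\{-c\min(y^2/\|B\|_F^2,\,y/\|B\|_{\rm op})\}$. Hence, outside an event of probability $o(1/n)$, we have $T(\xi)=\xi$ and $\|\chi\xi\|_s^2\le(1-\delta/2)Q$. In that case

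$$
g-g_0=\chi\xi+(e^{u'h}/Z-1)(g_0+\chi\xi),
$$

and the last term has Sobolev norm $o(1)$, by (9) in Case II. So the configuration lies in $\mathcal N_n$.

Always $\|g\|^2\le A$, and estimators may be projected onto this ball. Therefore $R_n$ is at least the Bayes risk minus $o(1/n)$.

**The information.** Take a direction $(a,a_0)$ for $(\theta,u)$, and let

$$
S=\frac{\chi T'(\xi)\sum a_\omega\phi_\omega}{g_0+\chi T(\xi)} .
$$

The score of an auxiliary observation is $S$, centered. That of a target observation is $S+a_0'h$, centered. By the choice of $\chi$,

$$
\int S^2\bar g\le(1-\delta+o(1))|a|^2 .
$$

In Case I the information in the data is at most $n\int S^2\bar g$. In Case II it is at most

$$
n\int S^2\bar g+\delta^{-1}n_m\int S^2g+(1+\delta)n_m\operatorname{Var}_g(a_0'h),
$$

and the middle term is $o(n)|a|^2$. The prior adds at most $(1+\delta)\{\sum a_\omega^2/\sigma_\omega^2+n_m^{2/3}|a_0|^2\}$. Thus

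$$
I(a,a_0)\le(1+2\delta)\Big\{n\sum a_\omega^2/\kappa_\omega+n_ma_0'\Sigma_0a_0\Big\}. \tag{13}
$$

**The risk.** Apply (12) to $\Psi=g(x)$ in the direction

$$
a_\omega(x)=\kappa_\omega\chi(x)\phi_\omega(x)/n,\qquad a_0(x)=g_0(x)\Sigma_0^{-1}\{h(x)-\mu_0\}/n_m .
$$

The integral over $x$ of the braces in (13) is

$$
B_n=\frac{U}{nl^p}\sum\kappa_\omega+\frac\tau{n_m}.
$$

With $\Theta=Z^{-1}e^{u'h}T'(\xi)$, the derivatives of $g$ are

$$
\partial g/\partial\theta_\omega=\Theta\chi\phi_\omega-g\,\langle\Theta\chi,\phi_\omega\rangle,\qquad\nabla_ug=g\Big(h-\int hg\Big).
$$

On the support of $\chi$, $\Theta$ is bounded and $E\Theta\to1$ uniformly. By Bessel's inequality,

$$
n^{-1}\sum\kappa_\omega|\langle g\chi,\phi_\omega\rangle\langle\Theta\chi,\phi_\omega\rangle|\le C/n .
$$

Hence $\int E\,\partial_{(a(x),a_0(x))}g(x)\,dx=(1+o(1))B_n$, and the Bayes risk is at least $(1-2\delta-o(1))B_n$.

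The first term of $B_n$ is asymptotic to

$$
\frac{U}{nb^p(2\pi)^p}\int_{\delta\le|z|<1}(1-|z|^s)\,dz .
$$

By the sum of the two identities in (10), its limiting ratio to $\Pi_n$ tends to one as $\delta\to0$. This proves both lower bounds.

For Theorem 2(iii), repeat Case I with $n_m$ in place of $n$ and $1$ in place of $W_n$ and $V_n$. The prior still concentrates on $\mathcal N_n$, and only the target sample contributes information. ∎

### A.4. The upper bound in Theorem 3

For a power series $P=\sum c_\gamma z^\gamma$ put $\|P\|_*=\sum2^{|\gamma|}|c_\gamma|$. This norm is submultiplicative. It bounds $P$ and its first derivatives on the cube $\{|z|_\infty\le1\}$.

**Lemma 4.** *Let $P$ be a polynomial of degree at most $J$, $J\ge1$, in a fixed number of variables. Let $B\subset\{|z|_\infty\le1\}$ be a cube of side $1/A$. Then $\|P\|_*^2\le C^J\int_BP^2$.*

*Proof.* Expand $P$ in the orthonormal product Legendre basis of $B$. At most $C^J$ elements occur. By the three-term recurrence, each has $\|\cdot\|_*\le C^J$. Apply the Cauchy–Schwarz inequality. ∎

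If $n_m>n/\log n$, Theorem 2(ii) applies. Otherwise we follow the four steps of Section 4.2.

**Step 1.** Let $\tilde{\mathbb P}=(\epsilon n)^{-1}\sum_{I_0}\delta_{t_j}$, which has mean $\mathbb P$. For $|f|\le1$ we have $|\hat{\mathbb P}f-\tilde{\mathbb P}f|\le|\tilde{\mathbb P}1-1|$. Hence $E(\hat{\mathbb P}f-\mathbb Pf)^2\le4/(\epsilon n)$. Define

$$
\Delta=\sum_\gamma2^{-|\gamma|}\big\{|(\hat{\mathbb Q}-\mathbb Q)z^\gamma|+|(\hat{\mathbb P}^k-\mathbb P^k)z^\gamma|\big\}+\sum_\gamma2^{-|\gamma|}|(\hat{\mathbb P}-\mathbb P)(x^\gamma/W)| .
$$

Then $\Delta\le C$, and $E\Delta^2\le C(\log n)/n$ by Minkowski's inequality. For any power series $P$, the corresponding empirical errors are at most $\|P\|_*\Delta$.

The norms $\|F_1^\times\|_*$ and $\|M_1^+\|_*$ are bounded over $\mathcal L$. So the criterion in Step 1 is uniformly within $C^J\Delta$ of its population version, which vanishes at $(F,M)$ by (8). With $D=\hat F^\times M^+-\hat M^+F^\times$, this gives

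$$
\max_{|\gamma|\le J\deg h}\Big|\int z^\gamma D\,g^{\otimes k}\Big|\le C^J\Delta .
$$

The function $D$ is a signed mixture, of bounded total variation, of functions $\exp\{\sum_j\beta_j'h(x_j)\}$ with $|\beta_j|\le2A$. Truncating the exponential series gives a polynomial $D_J$ of degree at most $J\deg h$ with $\|D-D_J\|_*\le C^J/J!$. By Lemma 4 and (C3),

$$
\|D_J\|_*^2\le C^J\int D_J^2\,g^{\otimes k}\le C^J\|D_J\|_*(\Delta+1/J!).
$$

Also $\|D\|_*\le C$. Since $C^J=n^{o(1)}$ and $J!=n^{1-o(1)}$, there is a random variable $\Lambda\in[0,1]$ with

$$
\|D\|_*+\Delta\le C\Lambda,\qquad E\Lambda^2\le n^{-1+o(1)} . \tag{14}
$$

Put $\phi=\log(\hat F/F)\circ h$ and $\varphi=\log(\hat M/M)$. Then

$$
\sum_j\phi(x_j)-\varphi\Big(\sum_jh(x_j)\Big)=\log\Big(1+\frac D{\hat M^+F^\times}\Big).
$$

On $\mathcal X^k$ the denominator and the argument of the logarithm are bounded away from zero, and the denominator has bounded derivatives. So the right side has gradient $O(\Lambda)$.

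Evaluate this gradient at $(y_1,\dots,y_{k-1},x)$, with the $y_j$ from (7). Write $v(x)=\nabla\varphi(\sum_{j<k}h(y_j)+h(x))$, and let $\dot h$ be the Jacobian of $h$. We obtain

$$
\nabla\phi(y_j)=\dot h(y_j)'v(x)+O(\Lambda)\quad(j<k),\qquad\nabla\phi(x)=\dot h(x)'v(x)+O(\Lambda).
$$

The first relations and (7) give $v(x)=v+O(\Lambda)$, where $v=v(0)$. Here $|v|\le2A$, because logarithms of members of $\mathcal L$ have gradients bounded by $A$. Integrating the last relation gives

$$
\hat F(h(x))=W(x)\exp\{\text{const}+v'h(x)+O(\Lambda)\},\qquad x\in\mathcal X. \tag{15}
$$

**Step 2.** Let $g^{(u)}$ be the density proportional to $e^{u'h}g$. Let $\mu(u)$ and $\Sigma(u)$ be the mean and covariance of $h$ under it. By (C3) and Lemma 4, $\Sigma(u)\succeq c_0I$ for $|u|\le4A$, where $c_0>0$ depends only on $A$ and $h$. Since $\Sigma$ is the derivative of $\mu$, we get $|\mu(u)-\mu(0)|\ge c_0|u|$.

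By (14) and (15), uniformly in $|a|\le2A$,

$$
\rho_a\le C,\qquad\rho_a\bar g=g^{(a-v)}\{1+O(\Lambda)\}.
$$

For the same reason, the mean and covariance of $h$ under $\rho_a\,d\hat{\mathbb P}$ are within $O(\Lambda)$ of $\mu(a-v)$ and $\Sigma(a-v)$. Raising eigenvalues to $c_0$ preserves this, since it is a projection onto a convex set containing $\Sigma(a-v)$.

Put $u=\hat a-v$. Comparing $\hat a$ with the admissible value $a=v$ gives $c_0|u|\le2|\bar h_1-\mu(0)|+C\Lambda$. Therefore

$$
E(|u|^2+\Lambda)^2\le Cn_m^{-3/2}+n^{-1+o(1)}=o(\Pi_n+1/n_m). \tag{16}
$$

**Step 3.** Let $f=g^{(u)}$ and $e=|u|+\Lambda$, so that $e$ is bounded and $Ee\to0$. By Step 2 and (9),

$$
\|\hat r\bar g-f\|\le C\Lambda,\qquad\int\hat r^2\bar g\le V_n(1+o(1)+Ce),\qquad\|f-g_0\|_s\le\sqrt Q+Ce .
$$

Apply Lemma 2 with $\delta=1/\log n$, including the tuples and $\bar h_1$ in $\mathcal A$. With the kernel of Lemma 3 we get

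$$
E[\|\hat f-f\|^2\mid\mathcal A]\le(1+o(1)+Ce)\Pi_n+C(\Lambda^2+\Xi)\log n. \tag{17}
$$

The last term has expectation $n^{-1+o(1)}=o(\Pi_n)$.

**Step 4.** The average $\bar h_2$ is independent of everything used so far. Conditionally on the rest, $\check g$ has mean $\hat fG$, where

$$
G=1_{\mathcal X}\{1+(h-\hat\mu)'\hat\Sigma^{-1}(\mu(0)-\hat\mu)\}.
$$

We have $\hat\mu=\mu(0)+\Sigma(0)u+O(|u|^2+\Lambda)$ and $\hat\Sigma=\Sigma(0)+O(e)$. Thus, on $\mathcal X$,

$$
G=1-(h-\mu(0))'u+O(|u|^2+\Lambda),\qquad f=g\{1+(h-\mu(0))'u+O(|u|^2)\}.
$$

The linear terms cancel in $fG$, so

$$
\|\hat fG-g\|\le(1+Ce)\|\hat f-f\|+C(|u|^2+\Lambda).
$$

By (16), (17) and Minkowski's inequality, $E\|\hat fG-g\|^2\le\Pi_n+o(\Pi_n+1/n_m)$.

The conditional integrated variance of $\check g$ is

$$
\frac1{n_m-\lceil n_m^{3/4}\rceil}\int_{\mathcal X}\hat f^2\,(h-\hat\mu)'\hat\Sigma^{-1}\Sigma(0)\hat\Sigma^{-1}(h-\hat\mu).
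$$

The factor multiplying $\hat f^2$ is bounded, and it is uniformly within $O(e+\eta_n)$ of $(h-\mu_0)'\Sigma_0^{-1}(h-\mu_0)$. Also $E\|\hat f-g_0\|^2\to0$. So the expected variance is $(\tau+o(1))/n_m$. Adding the two contributions completes the proof. ∎

### A.5. Proof of Theorem 4

**Upper bound.** By Theorem 2(ii) we may assume $n_m\le n/\log n$. Set aside the target sample, with empirical law $\hat G$. Split the other data as before, and let $W$, $\bar g$ and $\tilde{\mathbb P}$ refer to them.

Take $J=\lceil\log n_m/\log\log n_m\rceil$. The Taylor polynomial $W_J$ of $W$ of degree $J$ satisfies $\sup_{\mathcal X}|W-W_J|\le C^J/J!=n_m^{-1+o(1)}$. Let $\hat W$ be the polynomial of degree at most $J$ such that

$$
\int P\hat W\,d\hat G=\int P\,d\tilde{\mathbb P}\quad\text{for all }P\text{ of degree at most }J .
$$

Put $\hat W=1$ if this system is singular.

Let $\phi$ be a vector forming an $L^2(g)$-orthonormal basis of these polynomials. By Lemma 4, $\sup_{\mathcal X}|\phi|\le C^J=n_m^{o(1)}$. Hoeffding's inequality, applied to each entry, gives $\int\phi\phi'd\hat G\succeq I/2$ outside an event of probability $O(1/n_m)$. When this bound holds,

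$$
\int(\hat W-W_J)^2g\le4\Big|\int\phi\,d\tilde{\mathbb P}-\int\phi W_J\,d\hat G\Big|^2 .
$$

The vector on the right has mean $\int\phi(W-W_J)g$, whose norm is at most $\sup_{\mathcal X}|W-W_J|$. Its total variance is at most $CJ^p\{(\log n)/n+1/n_m\}\le CJ^p/n_m$.

Let $\hat r=1/\max\{\hat W,e^{-A(1+\sqrt p)}\}$. The constant here is a lower bound for $W$ on $\mathcal X$, so $E\|\hat r\bar g-g\|^2\le CJ^p/n_m$. Lemma 2 with $\delta=1$ and Lemma 3 give a risk of at most $C(\Pi_n+J^p/n_m)$.

**Lower bound.** Now put

$$
J=\Big\lfloor\frac{\log n_m}{12p\log\log n_m}\Big\rfloor,\qquad\lambda=(\log n_m)^{-3},\qquad\Gamma=\{0,\lambda,\dots,J\lambda\}^p .
$$

By Theorem 2(i) it suffices to prove $R_n\ge cJ^p/n_m$. We construct a family of dimension of order $J^p$ on which the auxiliary data carry no information.

Let $\mathcal E$ be the span of the functions $e^{\gamma'x}$, $\gamma\in\Gamma$. It is the space of polynomials of degree at most $J$ in each of the variables $y_j=(e^{\lambda x_j}-1)/\lambda$. On $\mathcal X$ the map $x\mapsto y$ tends to the identity in $C^1$. Let $(1,\phi)$ be an $L^2(g_0)$-orthonormal basis of $\mathcal E$. We claim that

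$$
|\phi(x)|^2\ge cJ^p\qquad\text{for all }x\in\mathcal X. \tag{18}
$$

Indeed, $1+|\phi(x)|^2=\sup_{P\in\mathcal E}P(x)^2/\int P^2g_0$. For the odd $N\in\{J,J+1\}$, the function $P_N(z)=\sin(N\arcsin z)/(Nz)$ is a polynomial of degree at most $J$. It satisfies $P_N(0)=1$ and $|P_N(z)|\le C\min\{1,1/(N|z|)\}$ on $[-1,1]$. The choice $P=\prod_jP_N((y_j-y_j(x))/3)$ has $\int P^2g_0\le CJ^{-p}$, which proves (18).

Let the coordinates of $\sqrt{n_m}\,\theta$ be independent copies of $Y$ from Section A.3, with $\delta=1/4$. Define

$$
L_\theta=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}e^{\gamma'x}+\theta'\phi=\sum_{\gamma\in\Gamma}\nu_\theta(\gamma)e^{\gamma'x},\qquad g_\theta\propto g_0/L_\theta .
$$

Apply Lemma 4 in the variables $y$, and then expand in exponentials. The absolute values of the coefficients of $\theta'\phi$ sum to at most

$$
n_m^{-1/2}C^J(2/\lambda)^{pJ}\le n_m^{-1/4+o(1)} .
$$

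Hence all $\nu_\theta(\gamma)$ are positive. Since $\max_\Gamma|\gamma|=o(\eta_n)$, the function $L_\theta-1$ and its derivatives of each fixed order are $o(\eta_n)$ on $[-2,2]^p$.

Given $\theta$, set $\beta_i=\beta_i^0+\gamma_i$, where the $\gamma_i\in\Gamma$ are independent with

$$
P(\gamma_i=\gamma\mid\theta)\propto\nu_\theta(\gamma)\int e^{(\beta_i^0+\gamma)'x}g_\theta(x)\,dx .
$$

By (9), all the resulting configurations lie in $\mathcal N_n$. After averaging over $\gamma_i$, the single observation of sample $i$ has density proportional to $e^{x'\beta_i^0}L_\theta g_\theta$. This density is $g_i^0$, whatever the value of $\theta$.

So only the target sample and the prior contribute to the information in (12), and $I(a)\le Cn_m|a|^2$. Moreover,

$$
\nabla_\theta g_\theta=-g_\theta\Big\{\frac\phi{L_\theta}-\int\frac{\phi\,g_\theta}{L_\theta}\Big\},
$$

and the integral has bounded norm by Bessel's inequality.

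Take $a(x)=-c_1g_0(x)\phi(x)/n_m$. By (18), $\partial_{a(x)}g_\theta(x)\ge c_1g_0(x)^2|\phi(x)|^2/(2n_m)$. For small $c_1$, integrating (12) gives

$$
R_n\ge\frac{c_1-Cc_1^2}{n_m}\int g_0^2|\phi|^2\ge\frac{cJ^p}{n_m}. \qquad∎
$$
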